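# Local Minimax Regret of Piecewise-stationary Continuum-armed Bandits, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online hyperparameter optimization can be modeled as a Lipschitz bandit whose $T$ rounds fall into $\Gamma$ stationary epochs. Lu et al. (WSDM 2022) gave the same dynamic regret bound, $\tilde O(\Gamma^{1/4}T^{3/4})$, for static and adaptive discretization, and later work found the worst-case rate $\tilde\Theta(\Gamma^{1/3}T^{2/3})$. Neither says how much adaptive discretization can gain on a given reward function. We answer this question up to factors that depend only on the dimension $d$.

Let $\mu:[0,1]^d\to[1/4,3/4]$ be any $1/2$-Lipschitz function, and let an oblivious environment switch among $\mu$ and its $1$-Lipschitz perturbations by one spike. For $2\le\Gamma\le T$, the minimax expected dynamic regret is of order

$$\inf_{0<\varepsilon\le1}\Big\{T\varepsilon+\sqrt{\Gamma T K_\mu(\varepsilon)}\Big\},\qquad K_\mu(\varepsilon)=\int\frac{da}{(\max\mu-\mu(a)+\varepsilon)^d}.$$

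The lower bound holds for methods that know $\mu$, and one method that is given only $\Gamma$ attains it for all $\mu$. The integral has exponent $d$, whereas the stationary zooming bound has exponent $d+1$. For $d=1$, a sharp peak costs $\Theta(\sqrt{\Gamma T\ln(2T/\Gamma)})$. A peak of height and width about $(\Gamma/T)^{1/4}$ on a plateau costs $\Theta(\Gamma^{3/8}T^{5/8})$, although $\tilde O(\sqrt{\Gamma T})$ is attainable when the change points are known.

**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** dynamic regret, Lipschitz bandits, instance-dependent lower bounds, adaptive discretization

## 1 INTRODUCTION

Deployed retrieval systems have continuous hyperparameters, such as truncation thresholds, whose best values move with the traffic. Lu et al. [9] modeled the tuning of such a parameter as a bandit problem on $[0,1]$ with Lipschitz mean rewards and $\Gamma$ stationary epochs. They combined forgetting with either a fixed grid or an adaptive discretization. For both, their analysis with a window of length $\lambda$ charges $O(\lambda)$ per epoch and $\tilde O(\lambda^{-1/3})$ per round. Balancing the two gives $\tilde O(\Gamma^{1/4}T^{3/4})$.

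This bound does not depend on the shape of the reward function, so it cannot explain the advantage of adaptive discretization in their experiments. The same is true of the optimal worst-case rate $\tilde\Theta(\Gamma^{1/3}T^{2/3})$ [11]. In a stationary environment the advantage is well understood: a poor region is covered coarsely, tested once and discarded [8]. In a changing environment no region can be discarded, and the cost of revisiting it has to be counted.

In this paper, we determine that cost function by function. Consider a cell of width $s$ whose reward is about $s$ below the optimum. Testing it takes about $s^{-2}$ pulls and costs regret $1/s$. A spike hidden in it can cost about $s$ per round. To lose at most $\eta$ per change, one must therefore test the cell every $\eta/s$ rounds, which costs $1/\eta$ per round *whatever the value of $s$*. This suggests that the regret is governed by the total number of cells over all scales, which is what $K_\mu$ measures.

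We prove that this is correct up to constants. The lower bound holds around every $1/2$-Lipschitz function with values in $[1/4,3/4]$, as soon as one change is allowed. The upper bound holds in expectation in every piecewise-stationary $1$-Lipschitz environment. Together they give the smallest per-round regret compatible with each per-epoch cost, and so show how far both terms in the bound of Lu et al. can be improved. They also show that a single change can raise the regret polynomially above the stationary zooming bound.

## 2 RELATED WORK

For stationary Lipschitz bandits, the zooming algorithm [8] and hierarchical optimistic optimization [4] have regret bounds that depend on covering numbers of near-optimal sets. Potfer and Perchet [12] express such bounds through an integral of the inverse gap to the power $d+1$. The integral $K_\mu$ comes from a different problem. It measures the number of *noiseless* evaluations needed to certify an $\varepsilon$-maximizer, as studied by Hansen, Jaumard and Lu [6] and by Bachoc, Cesari and Gerchinovitz [3]. The latter paper also uses local perturbations of a function with slack in its Lipschitz constant.

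For changing environments, Kang, Hsieh and Lee [7] restart a zooming method and obtain $\tilde O(\Gamma^{1/(z+3)}T^{(z+2)/(z+3)})$ for zooming dimension $z$. They leave lower bounds open. The closest work is by Nguyen, Gaucher and Vernade [11], who prove the worst-case lower bound $\Omega(\Gamma^{1/3}T^{2/3})$ on $[0,1]$ and match it within a factor $\log^2T$. Their method does not need $\Gamma$ and counts only significant shifts, so it is stronger than ours in these two respects. Their bounds do not depend on the reward function. We know of no earlier lower bound for this problem that applies to a prescribed function.

Hiding an improvement in a rarely sampled arm and interval is an idea of Garivier and Moulines [5]. With finitely many arms, Zhang [15] determines the resulting trade-off on a family with deterministic rewards, and Mendelson and Tadmor [10] prove lower bounds specific to sliding-window UCB. We randomize the position, size and duration of the improvement together, so that all scales add up. A similar cancellation between volume, density and squared deviation appears in Zhao's work on certified optimization [16].

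Our method takes random re-exploration at several scales from AdSwitch [2] and MASTER [14]. From MASTER it also takes the splitting of regret around an estimate of the optimal reward. It uses MOSS [1] as a subroutine.

## 3 PRELIMINARY

The arm set is $\mathcal X=[0,1]^d$ with the supremum norm; the setting of [9] is $d=1$. In round $t$ the learner pulls $I_t$ and observes a reward $r_t$ with mean $\mu_t(I_t)$. For a function $\mu$, write $\mu^*=\max\mu$ and $\Delta_\mu=\mu^*-\mu$. The dynamic regret is $\mathrm{DR}(T)=\sum_{t\le T}\Delta_{\mu_t}(I_t)$. We assume the following.

- Rewards lie in $[0,1]$ and are drawn independently from distributions fixed in advance.
- Every $\mu_t$ is $1$-Lipschitz.
- The rounds split into at most $\Gamma\le T$ intervals, called *epochs*, on each of which the distributions do not change.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$. With $\varepsilon$ ranging over $(0,1]$, define

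$$K_\mu(\varepsilon)=\int_{\mathcal X}\frac{da}{(\Delta_\mu(a)+\varepsilon)^d},\qquad 
\rho_\mu(\eta)=\inf_\varepsilon\Big\{\varepsilon+\frac{K_\mu(\varepsilon)}\eta\Big\},\qquad 
S_\mu(L)=\inf_\varepsilon\Big\{L\varepsilon+\sqrt{LK_\mu(\varepsilon)}\Big\}.$$

The function $K_\mu$ is continuous and decreasing, and $2^{-d}\le K_\mu(\varepsilon)\le\varepsilon^{-d}$. We drop the subscript $\mu$ when it is clear.

Call $\mu$ *admissible* if it is $1/2$-Lipschitz with values in $[1/4,3/4]$. Its neighborhood $\mathcal N(\mu)$ consists of $\mu$ and the functions

$$\mu_{x,h}(a)=\max\{\mu(a),\ \mu^*+h-\|a-x\|\},\qquad x\in\mathcal X,\quad 0<h\le1/8.$$

These are $1$-Lipschitz with values in $[1/4,7/8]$. Adding a spike increases the integral by at most a constant factor:

$$K_\nu(\varepsilon)\le(1+2^d)K_\mu(\varepsilon)\quad\text{for all }\nu\in\mathcal N(\mu).\tag{1}$$

Indeed, the gap of $\mu_{x,h}$ at $a$ is $\min\{\Delta_\mu(a)+h,\|a-x\|\}$. Every ball of radius $r$ centered in $\mathcal X$ meets $\mathcal X$ in a volume between $\min(r,1)^d$ and $2^d\min(r,1)^d$. So, for a maximizer $a^*$ of $\mu$,

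$$\int_{\mathcal X}(\|a-x\|+\varepsilon)^{-d}da\le2^d\int_{\mathcal X}(\|a-a^*\|+\varepsilon)^{-d}da\le2^dK_\mu(\varepsilon).$$

The *local minimax regret* $\mathcal R_\mu(T,\Gamma)$ is the infimum, over randomized methods, of the worst $\mathbb E[\mathrm{DR}(T)]$ over environments with at most $\Gamma$ epochs and all means in $\mathcal N(\mu)$. The method may know $\mu$, $T$ and $\Gamma$.

We use the following result [1]: on $k$ stationary arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{kn}$ in $n\ge k$ rounds.

## 4 LOWER BOUND AND METHOD

We first state the lower bound. We then match it, first for a prescribed cost per epoch and then with this cost chosen from the data.

### 4.1 Hidden Spikes

**Theorem 4.1.** *For every admissible $\mu$ and all $2\le\Gamma\le T$,*

$$\mathcal R_\mu(T,\Gamma)\gtrsim\Gamma\,S_\mu(T/\Gamma).$$

*The bound already holds for Bernoulli rewards.*

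This limits every guarantee that, like that of [9], has one term per epoch and one term per round.

**Theorem 4.2.** *Let $\mu$ be admissible, $\eta\ge1$ and $\rho\ge0$. If $\mathcal R_\mu(T,2)\le2\eta+\rho T$ for all $T\ge2$, then $\rho\gtrsim\rho_\mu(\eta)$.*

### 4.2 Fixed Budget

Fix a budget $\eta\ge1$, and put $s_i=2^{-i}$ and $M=4^{d+12}$. A *cell of level $i$* is a dyadic cube of side $s_i$, and it has $2^d$ children. The method keeps an incumbent arm $x$ and an estimate $u$ of its reward. Algorithm 1 looks for a better arm at precision $s_j$, building its discretization from fresh samples.

> **Algorithm 1** Search$(x,u,j)$
>
> 1. Set $\mathcal A_0=\{\mathcal X\}$.
> 2. For $i=0,\dots,j-1$, pull the center of each cell of $\mathcal A_i$ exactly $M(j-i)/s_i^2$ times. Let $\mathcal A_{i+1}$ consist of the children of the cells whose average reward is at least $u-2s_i$.
> 3. Run MOSS for $Mk/s_j^2$ rounds on the $k=|\mathcal A_j|+1$ arms given by $x$ and the centers of $\mathcal A_j$.
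> 4. Return the arm pulled in a uniformly random round of step 3.

Two kinds of procedure call Search.

The *climber* proceeds in stages $j=0,1,\dots$. In stage $j$ it computes $x'=\mathrm{Search}(x,u,j)$ and pulls $x'$ another

$$m_j=\big\lceil(M+|\ln(\eta s_j)|)/s_j^2\big\rceil$$

times. If the average $y$ of these pulls satisfies $y-s_j>u$, it replaces $(x,u)$ by $(x',y-s_j)$.

An *audit of level $j$* computes $x'=\mathrm{Search}(x,u,j)$. It then pulls $x'$ until the sum of $r_t-u-2s_j$ over these further pulls is at most $-1/s_j$, and then closes. An audit never changes $(x,u)$. If it has found a much better arm, it is likely to stay open and use up the budget, which forces a restart.

Algorithm 2 interleaves these procedures one pull at a time. We call the time between two restarts an *episode*.

> **Algorithm 2** Adaptive Discretization with Random Audits (ADRA)
>
> **Require:** budget $\eta\ge1$
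>
> Start each episode with $u=D=Q=0$, $x$ the center of $\mathcal X$, a new climber and no audits. In each round $t$:
>
> 1. Let $u_t=u$. Draw level $j\ge0$ with probability $s_j/(4\eta)$, and no level with the remaining probability.
> 2. If a level is drawn and is smaller than the level of every open audit, open an audit of that level.
> 3. If some audit is open, let the one with the smallest level $i$ make its next pull, and add $s_i$ to $Q$. Otherwise let the climber make its next pull, or pull $x$ if the climber is retired.
> 4. Add $u_t-r_t$ to $D$. If $D\ge\eta$, retire the climber for the rest of the episode.
> 5. If $D\ge3\eta$ or $Q\ge\eta$, end the episode.

**Theorem 4.3.** *For every $\eta\ge1$, every $T$ and every environment of Section 3, ADRA satisfies*

$$\mathbb E[\mathrm{DR}(T)]\lesssim\eta\Gamma+\sum_{t=1}^T\rho_{\mu_t}(\eta).$$

**Remark 4.1.** ADRA needs neither $T$ nor $\Gamma$. By (1) and Theorem 4.2, its per-round term is optimal up to constants around every admissible function at once. For $d=1$ we always have $\rho_\mu(\eta)\le2\eta^{-1/2}$, compared with $\tilde O(\eta^{-1/3})$ in [9] at the same cost per epoch.

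### 4.3 Adaptive Budget

The best budget depends on the unknown reward functions. *Doubling ADRA* runs in phases $k=0,1,\dots$. Phase $k$ runs ADRA with $\eta=2^k$ until $C_0\Gamma$ episodes have been completed, where $C_0$ is an integer that depends only on $d$.

**Theorem 4.4.** *Given only the bound $\Gamma$, Doubling ADRA satisfies, in every environment of Section 3,*

$$\mathbb E[\mathrm{DR}(T)]\lesssim\inf_\varepsilon\Big\{T\varepsilon+\Big(\Gamma\sum_{t=1}^TK_{\mu_t}(\varepsilon)\Big)^{1/2}\Big\}.$$

*Consequently, for every admissible $\mu$ and all $2\le\Gamma\le T$,*

$$\mathcal R_\mu(T,\Gamma)\asymp\Gamma S_\mu(T/\Gamma)=\inf_\varepsilon\Big\{T\varepsilon+\sqrt{\Gamma TK_\mu(\varepsilon)}\Big\}.$$

**Remark 4.2.** Suppose that every set $\{\Delta_{\mu_t}\le r\}$ can be covered by $O(r^{-z})$ balls of radius $r$, for a fixed $z>0$. Summing over dyadic $r\ge\varepsilon$ gives $K_{\mu_t}(\varepsilon)=O(\varepsilon^{-z})$, so the regret is $O(\Gamma^{1/(z+2)}T^{(z+1)/(z+2)})$. Section 6 shows that this formula fails for $z=0$.

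## 5 ANALYSIS

### 5.1 Proof of Theorem 4.1

We show that, for every integer $L\ge1$ and every randomized method, some Bernoulli environment with $L$ rounds, at most two epochs and means in $\mathcal N(\mu)$ forces expected regret $\gtrsim S_\mu(L)$.

This implies the theorem. Cut the horizon into $b=\lfloor\Gamma/2\rfloor\ge\Gamma/3$ blocks of length $L=\lfloor T/b\rfloor\ge T/\Gamma$, and keep the last function on any leftover rounds. Once the environment on the earlier blocks is fixed, their history acts as internal randomness of the method. So the claim applies to one block after another, and $S_\mu$ is nondecreasing.

Let $C_1=4000\cdot12^d$, and let $\varepsilon\in(0,1]$ solve

$$K:=K_\mu(\varepsilon)=C_1L\varepsilon^2.$$

Then $S_\mu(L)\lesssim L\varepsilon$, so it suffices to force regret $\gtrsim L\varepsilon$.

Suppose first that $L\varepsilon^2<1$. By the volume bounds of Section 3,

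$$C_1>K\ge d\int_0^1 r^{d-1}(r+\varepsilon)^{-d}\,dr.$$

The integral diverges as $\varepsilon\to0$, so $\varepsilon\gtrsim1$ and $L\lesssim1$. Place a spike with $h=1/8$ at one of two opposite corners, chosen at random. Every arm has gap at least $1/8$ for one of the two choices. The first round therefore costs at least $1/16\gtrsim L\varepsilon$ on average.

Now let $L\varepsilon^2\ge1$, and put $g=\Delta_\mu+\varepsilon\in[\varepsilon,3/2]$. Let $\mathbb E_0$ refer to the environment that equals $\mu$ throughout. If the regret there is at least $L\varepsilon$, we are done. So assume that

$$\mathbb E_0\sum_{t\le L}g(I_t)\le2L\varepsilon.\tag{2}$$

**The random alternative.** Draw $x$ with density $g(x)^{-d}/K$, and set

$$h_x=g(x)/16,\qquad \ell_x=\lceil L\varepsilon/g(x)\rceil\le\min\{L,\ 2L\varepsilon/g(x)\}.$$

Draw $B$ uniformly from the first $\lfloor L/\ell_x\rfloor$ consecutive disjoint intervals of $\ell_x$ rounds. The alternative environment equals $\mu$ before $B$ and equals $\mu_{x,h_x}$ from the first round of $B$ onward. For each round $t$,

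$$\Pr[t\in B\mid x]\le2\ell_x/L\le4\varepsilon/g(x).\tag{3}$$

The two functions differ exactly on $U_x=\{a:\|a-x\|<h_x+\Delta_\mu(a)\}$. For $a\in U_x$, admissibility gives

$$|g(a)-g(x)|<g(x)/32+g(a)/2,$$

and hence $g(a)/3\le g(x)\le2g(a)$. Both $\|a-x\|$ and $\mu_{x,h_x}(a)-\mu(a)$ are then at most $2g(a)$. Multiplying the volume $(4g(a))^d$ by the density bound $(3/g(a))^d/K$ and using (3), we get, for every fixed $a$ and $t$,

$$\Pr[a\in U_x]\le\frac{12^d}K,\qquad\Pr[a\in U_x,\ t\in B]\le\frac{12^d}K\cdot\frac{12\varepsilon}{g(a)}.\tag{4}$$

**Information.** For Bernoulli means $p,q\in[1/4,7/8]$, the divergence is at most $(p-q)^2/(q(1-q))\le10(p-q)^2$. Let $\mathrm{KL}_{x,B}$ be the divergence of the history up to the end of $B$ under $\mu$ from the same history under the alternative. By the chain rule,

$$\mathrm{KL}_{x,B}\le40\sum_{t\in B}\mathbb E_0\big[g(I_t)^2\,\mathbb 1[I_t\in U_x]\big].$$

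Averaging over $(x,B)$ and applying (4) and (2) gives

$$\mathbb E\,\mathrm{KL}_{x,B}\le\frac{480\cdot12^d\,\varepsilon}K\,\mathbb E_0\sum_{t\le L}g(I_t)\le0.24.$$

**Regret.** Let $F$ be the fraction of rounds $t\in B$ with $I_t\in U_x$. By the first inequalities in (3) and (4), the average of $\mathbb E_0F$ over $(x,B)$ is at most $2\cdot12^d/K\le1/2000$. By the inequalities of Pinsker and Jensen, the average of $F$ under the alternative is at most $1/2000+\sqrt{0.12}<1/2$.

Every pull outside $U_x$ during $B$ costs at least $h_x$, and $h_x\ell_x\ge L\varepsilon/16$. The average regret is thus at least $L\varepsilon/32$, and some pair $(x,B)$ attains this value. □

### 5.2 Proof of Theorem 4.2

Theorem 4.1 with $T=2L$ gives $\eta+\rho L\ge c_1S_\mu(L)$ for every integer $L\ge1$, where $c_1\in(0,1]$ depends only on $d$. Let $\bar\rho=\rho_\mu(\eta)\le2$. Every $\varepsilon$ satisfies $\varepsilon\ge\bar\rho/2$ or $K(\varepsilon)\ge\eta\bar\rho/2$, so

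$$S_\mu(L)\ge\min\big\{L\bar\rho/2,\ \sqrt{L\eta\bar\rho/2}\big\}.$$

For $L=\lceil8\eta/(c_1^2\bar\rho)\rceil$ this is at least $2\eta/c_1$. Hence $\rho\ge\eta/L\gtrsim\bar\rho$. □

### 5.3 Proof of Theorem 4.3

We show that episodes are long while nothing changes, and that each episode and each epoch costs $O(\eta)$.

Within an epoch, we may generate the rewards of each procedure from its own independent source of randomness. Its observations in that epoch are then an initial segment of an *uninterrupted run* in the stationary environment, provided it starts in that epoch. Lemmas 1–3 concern a stationary environment with mean $\mu$. Define

$$N_i=\int_{\mathcal X}\frac{s_i\,da}{(\Delta(a)+s_i)^{d+1}},\qquad W_j=\sum_{i=0}^j(j-i+1)\frac{N_i}{s_i}.$$

Comparing integrands gives $N_i\le2N_{i+1}$, and a cell containing a maximizer gives $N_i\ge2^{-d-1}$.

Fix $J$ and $a$, and let $g=\Delta(a)+s_J$. For $i\le J$, the integrand of $N_i$ is at most $s_i^{-d}$ when $s_i\ge g$, and at most $s_i/g^{d+1}$ otherwise. These bounds sum to at most $4g^{-d}$. Since $\sum_{m\ge0}(m+1)2^{-m}=4$,

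$$\sum_{j\le J}s_jW_j\le4\sum_{i\le J}N_i\le16K(s_J).\tag{5}$$

Call a pair $(x,u)$ *sound* if $u\le\mu(x)$. The *cost* of a search or an audit of level $j$ is the sum of $\Delta(I_t)+s_j$ over the pulls of its uninterrupted run.

**Lemma 1.** *Let $u\le\mu^*$ and $x'=\mathrm{Search}(x,u,j)$.*

*(i) We have $\Pr[\Delta(x')>s_j]\le100/\sqrt M$ and $\mathbb E\Delta(x')\le\Delta(x)+s_j$.*

*(ii) If $(x,u)$ is sound and $\mu^*-u\le zs_j$ with $z\ge1$, the expected cost of the search is $\lesssim z^{d+3}W_j$.*

For the uninterrupted climber, let $e_j$ be the value of $\mu^*-u$ at the start of stage $j$. Let $V_j$ be the event that all its pairs up to that moment are sound.

**Lemma 2.** *Let $\varepsilon=s_J\ge1/\eta$, and put*

$$\Xi=\sum_{j\le J}\mathbb 1[V_j]\sum_{t\text{ in stage }j}(\Delta(I_t)+e_j).$$

*Then*

$$\Pr\Big[\bigcap_jV_j\Big]\ge0.9,\qquad\mathbb E\big[e_{J+1}\mathbb 1[V_{J+1}]\big]\lesssim\varepsilon,\qquad\mathbb E\,\Xi\lesssim\frac{K(\varepsilon)+\ln(\eta\varepsilon)}\varepsilon.$$

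Both lemmas are proved in the appendix.

**Lemma 3.** *There is $c\in(0,2^{-d}]$, depending only on $d$, with the following property. If $\varepsilon=s_J$ satisfies $K(\varepsilon)\le c\eta\varepsilon$, then with probability at least $1/2$ an episode has more than $c\eta/\varepsilon$ rounds.*

*Proof.* Run the episode for $n=\lfloor c\eta/\varepsilon\rfloor$ rounds with step 5 switched off. We have $\eta\varepsilon\ge2^{-d}/c\ge1$. By Lemma 2, $\mathbb E\,\Xi/\eta$ tends to zero with $c$, uniformly in $\mu$, $\eta$ and $\varepsilon$.

Call an audit of level $j$ *safe* if, when it opens, $(x,u)$ is sound and $s_j\ge\max\{\varepsilon,\mu^*-u\}$. In the second part of a safe audit, each increment has mean at most $-(\Delta(x')+s_j)$, and the running sum never falls below $-1/s_j-3$. By optional stopping, this part has expected cost at most $4/s_j$. With Lemma 1(ii) and $N_j\gtrsim1$, the whole audit has expected cost $\lesssim W_j$.

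Call a round *exposed* if, at its start, no audit is open, all pairs so far have been sound, and the climber either has completed stage $J$ or has not been retired. Consider five bad events.

1. The uninterrupted climber produces an unsound pair. This has probability at most $0.1$.
2. $\Xi\ge\eta/4$. This has probability at most $4\,\mathbb E\,\Xi/\eta$.
3. The safe audits opened in the $n$ rounds have total cost at least $\eta/4$. By (5), their expected total cost is $\lesssim(n/\eta)\sum_{j\le J}s_jW_j\lesssim c^2\eta$.
4. A partial sum of $\mu(I_t)-r_t$ reaches $\eta/4$ in absolute value. By Kolmogorov's inequality, this has probability at most $4n/\eta^2\le4c$.
5. An unsafe audit opens in an exposed round.

To bound the last event, consider an exposed round and let $e=\mu^*-u$. An unsafe audit opens with conditional probability at most $(e+\varepsilon)/(2\eta)$. If stage $J$ has been completed, then $V_{J+1}$ holds and $e\le e_{J+1}$. Otherwise, with conditional probability at least $1/2$ no level is drawn, and the climber makes a pull that contributes at least $e$ to $\Xi$. So the last event has probability at most

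$$\frac{n\varepsilon+n\,\mathbb E[e_{J+1}\mathbb 1[V_{J+1}]]+2\,\mathbb E\,\Xi}{2\eta}\lesssim c+\frac{\mathbb E\,\Xi}\eta.$$

Choose $c$ so that each bad event has probability at most $0.1$, and suppose that none occurs.

We check by induction over rounds that all audits are safe and that the climber is not retired before completing stage $J$. As long as this holds and stage $J$ is incomplete, every pull belongs to a safe audit or to a stage $j\le J$. Since $u\le\mu^*$,

$$D\le\sum_t\Delta(I_t)+\eta/4<3\eta/4,$$

so the climber is not retired. Every round that starts with no open audit is therefore exposed, and an audit opened in it is safe. An audit that interrupts a safe audit has the same pair $(x,u)$ and a smaller level, so it is safe too. This completes the induction.

It follows that $Q<\eta/4$ throughout. If $D$ reaches $\eta$, it is less than $\eta+1$ at the first such moment. Every later pull is a pull of $x$, for which $u\le\mu(x)$, or belongs to a safe audit. So $D<\eta+1+\eta/4+\eta/2<3\eta$ throughout, and step 5 would not have ended the episode in these $n$ rounds. □

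We now return to changing environments.

**Lemma 4.** *Run ADRA from any round until round $T$, or until a prescribed number of episodes is completed if that comes first. If $H$ is the number of episodes started, the expected regret is $\lesssim\eta(\Gamma+\mathbb EH)$.*

*Proof.* The counters grow by at most one per round, so $D\le4\eta$ and $Q\le2\eta$ in every episode. With $v_t=\max\{0,\mu_t^*-u_t\}$, the expected regret is

$$\mathbb E\sum_t(\mu_t^*-r_t)\le\mathbb E\sum_tv_t+4\eta\,\mathbb EH.\tag{6}$$

Consider only rounds with $v_t>0$, and define $j_t$ by $v_t/8<s_{j_t}\le v_t/4$. Call round $t$ *covered* if an audit of level at most $j_t$ is open at its start. Such a round adds more than $v_t/8$ to $Q$. The covered rounds therefore contribute at most $16\eta H$ to $\sum_tv_t$.

In an uncovered round, an audit of level $j_t$ opens with conditional probability at least $v_t/(32\eta)$. Call this audit *critical*. Then

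$$\mathbb E\sum_{t\text{ uncovered}}v_t\le32\eta\,\mathbb E[\text{number of critical audits}].\tag{7}$$

Consider the uninterrupted run of a critical audit, and write $s=s_{j_t}$. By Lemma 1(i), with probability at least $1-100/\sqrt M$ its search returns an arm of mean at least $u_t+3s$. In that case its running sum $\Sigma$ has increments of mean at least $s$, and $e^{-8s\Sigma}$ is a supermartingale by Hoeffding's lemma. The sum then ever reaches $-1/s$ with probability at most $e^{-8}$. Hence, conditionally on the past, a critical audit closes within the epoch in which it opens with probability at most $1/2$.

A *piece* is a nonempty intersection of an episode with an epoch, and there are at most $H+\Gamma$ pieces. Suppose that a critical audit does not close within the piece in which it opens. Then $u$ and $\mu_t^*$ stay fixed for the rest of that piece, so all its later rounds are covered. Each piece thus has at most one such audit. The expected number of critical audits is therefore at most $2(\mathbb EH+\Gamma)$, and (6) and (7) give the lemma. □

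It remains to count episodes. Fix an epoch with length $\ell$ and mean $\mu$, and write $\rho=\rho_\mu(\eta)$. Every completed episode has at least $\eta$ rounds. If $2\rho>c$, the number of episodes that start in the epoch is therefore at most $1+\ell/\eta\lesssim1+\ell\rho/\eta$.

Otherwise choose $\varepsilon=s_J\in[2\rho/c,4\rho/c]$. Some $\varepsilon_0$ satisfies $\varepsilon_0+K(\varepsilon_0)/\eta\le2\rho$. Since $\varepsilon\ge\varepsilon_0$, we get $K(\varepsilon)\le2\rho\eta\le c\eta\varepsilon$.

Call an episode that starts in the epoch *long* if it has more than $c\eta/\varepsilon$ rounds or contains the last round of the epoch. By Lemma 3, each episode is long with conditional probability at least $1/2$. At most $1+\ell\varepsilon/(c\eta)$ episodes are long. The expected number of episodes that start in the epoch is thus again $\lesssim1+\ell\rho/\eta$. Summing over epochs gives

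$$\mathbb EH\le C_2\big(\Gamma+P(\eta)/\eta\big),\qquad P(\eta)=\sum_{t\le T}\rho_{\mu_t}(\eta),\tag{8}$$

where $C_2$ depends only on $d$. The theorem follows from Lemma 4. □

### 5.4 Proof of Theorem 4.4

Take $C_0=\lceil8C_2\rceil$. Fix $\varepsilon$, and put

$$A=\sum_tK_{\mu_t}(\varepsilon),\qquad\eta_0=\max\{1,\sqrt{A/\Gamma}\},\qquad\eta_*=\max\{\eta_0,P(\eta_0)/\Gamma\}.$$

Since $P$ is nonincreasing, $P(\eta)\le\Gamma\eta$ for all $\eta\ge\eta_*$. Since $A\ge2^{-d}\Gamma$, we have $\Gamma\eta_*\lesssim T\varepsilon+\sqrt{\Gamma A}$.

Condition on the history at the start of phase $k$. By Lemma 4, the phase has expected regret $\lesssim2^k\Gamma$. If $2^k\ge\eta_*$, then (8), applied to the remaining rounds, and Markov's inequality show that the phase is completed with probability at most $1/4$. Beyond $\eta_*$, the regret bound per phase doubles while the probability of reaching the phase falls by a factor of at least four. The total is therefore $\lesssim\Gamma\eta_*$, which proves the first claim.

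The second claim follows from the first, (1) and Theorem 4.1. □

## 6 APPLICATION: TUNING ONE HYPERPARAMETER

Let $d=1$, $2\le\Gamma\le T$, $L=T/\Gamma$ and $w=L^{-1/4}/4$. Table 1 evaluates Theorem 4.4 on four admissible functions.

**Table 1: Local minimax regret, up to absolute constants.**

| Shape | $\mu(a)$ | $K_\mu(\varepsilon)$ | $\mathcal R_\mu(T,\Gamma)$ |
|---|---|---|---|
| Flat | $1/2$ | $1/\varepsilon$ | $\Gamma^{1/3}T^{2/3}$ |
| Quadratic peak | $3/4-a^2/4$ | $\asymp\varepsilon^{-1/2}$ | $\Gamma^{2/5}T^{3/5}$ |
| Sharp peak | $3/4-a/2$ | $2\ln(1+\frac1{2\varepsilon})$ | $\sqrt{\Gamma T\ln(2T/\Gamma)}$ |
| Needle | $1/2+\max\{0,w-a/2\}$ | $2\ln(1+\frac w\varepsilon)+\frac{1-2w}{w+\varepsilon}$ | $\Gamma^{3/8}T^{5/8}$ |

The upper bounds use $\varepsilon=L^{-1/3}$, $L^{-2/5}$, $L^{-1/2}$ and $L^{-3/8}$, respectively. In the first two rows this choice balances the two terms of $S_\mu$, so it is optimal up to constants. In the last two rows, $\varepsilon\ge w$ gives $L\varepsilon\gtrsim L^{3/4}$, while $\varepsilon<w$ gives $K\gtrsim\ln(2L)$ and $K\ge L^{1/4}$, respectively.

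The sharp peak and all its perturbations have zooming dimension zero, yet $O(\sqrt{\Gamma T})$ is unattainable. Each of the logarithmically many scales has to be monitored separately.

The needle shows a polynomial loss against the stationary theory. For every $\varepsilon$, the zooming algorithm has expected regret

$$O\Big(1+n\varepsilon+\ln(2n)\sum_{r=2^{-i}\ge\varepsilon}n_r/r\Big)$$

in $n$ stationary rounds, where $n_r$ is the number of intervals of length $r$ needed to cover $\{r\le\Delta<2r\}$ [8; 13, Chapter 4]. The $r/2$-neighborhood of this set has length $\gtrsim rn_r$ and lies in $\{r/2\le\Delta\le3r\}$. The regret is therefore $O(Z_\mu(n)\ln(2n))$, where

$$Z_\mu(n)=\inf_\varepsilon\Big\{n\varepsilon+\int_0^1\frac{da}{(\Delta_\mu(a)+\varepsilon)^2}\Big\}.$$

**Corollary 6.1.** *Let $d=1$ and $2\le\Gamma\le T$. Around the needle, the minimax regret is $\Theta(\Gamma^{3/8}T^{5/8})$, while the zooming algorithm restarted at known change points has regret $O(\sqrt{\Gamma T}\ln(2T))$. Conversely, every $1$-Lipschitz $\mu$ satisfies $S_\mu(L)\lesssim L^{1/8}Z_\mu(L)$ for all $L\ge1$.*

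*Proof.* For $\nu$ in the neighborhood of the needle, the integral in $Z_\nu$ is $\lesssim w^{-2}+1/\varepsilon$. Hence

$$Z_\nu(n)\lesssim\sqrt L+\sqrt n.\tag{9}$$

Summing over epochs gives the bound for known change points.

For any $1$-Lipschitz $\mu$, the integral is at least $\int_0^1(a+\varepsilon)^{-2}da\ge1/(2\varepsilon)$, so $Z:=Z_\mu(L)\ge\sqrt L$. Take $\varepsilon$ that attains $Z$ within a factor of two. By the Cauchy–Schwarz inequality,

$$L\varepsilon\le2Z,\qquad K_\mu(\varepsilon)\le\sqrt{2Z}.\tag{10}$$

Thus $S_\mu(L)\lesssim Z+L^{1/2}Z^{1/4}\lesssim L^{1/8}Z$. □

Finally, the exponent $3/4$ of Lu et al. is the exact answer to a different question. It is the cost per epoch of keeping the per-round regret at the zooming level on all functions.

**Corollary 6.2.** *Let $d=1$ and fix $L\ge1$. ADRA with $\eta=L^{3/4}$ satisfies, for all horizons and environments,*

$$\mathbb E[\mathrm{DR}(T)]\lesssim\Gamma L^{3/4}+\sum_tZ_{\mu_t}(L)/L.$$

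*Conversely, suppose that a method satisfies $\mathbb E[\mathrm{DR}(T)]\le\eta\Gamma+\kappa\sum_tZ_{\mu_t}(L)/L$ for all $T$, all $\Gamma$ and all environments, with $\eta,\kappa\ge1$. Then $\kappa\eta\gtrsim L^{3/4}$ or $\kappa\gtrsim L^{1/4}$.*

*Proof.* By (10), $L\rho_\mu(L^{3/4})\lesssim Z+L^{1/4}\sqrt Z\lesssim Z$, so Theorem 4.3 gives the first claim. For the second, let $\mu$ be the needle. Theorem 4.2 and (9) give

$$\kappa L^{-1/2}\gtrsim\rho_\mu(\eta)\ge\min\{w,\ L^{1/4}/\eta\}.\qquad\square$$

At $L=T/\Gamma$, the term $\Gamma L^{3/4}$ equals $\Gamma^{1/4}T^{3/4}$.

## 7 CONCLUSION AND FUTURE WORK

Around every admissible reward function, and for any number $\Gamma\ge2$ of epochs, we determined the minimax expected dynamic regret up to factors that depend only on the dimension. Although the rewards are noisy, the governing quantity is the integral known from noiseless certified optimization. Adaptive discretization reduces the number of cells that must be monitored, but a coarse cell costs as much to monitor as a fine one.

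Our upper bounds hold in expectation, and their constants are too large for practical use. Theorem 4.4 needs a bound on $\Gamma$, as does the tuning in [9]. The lower bound uses slack in the Lipschitz constant and in the range of $\mu$. We have not determined whether the same function-by-function rate is attainable without $\Gamma$, or what it becomes under a high-probability requirement.

## A PROOF OF LEMMA 1

(i) Fix a nested sequence of cells containing a maximizer. The center of the one at level $i$ has mean at least $\mu^*-s_i/2\ge u-s_i$. By Hoeffding's inequality, this cell is discarded with probability at most $e^{-2M(j-i)}$. These probabilities sum to at most $2/\sqrt M$. If no cell of the sequence is discarded, one of the $k$ arms in step 3 has gap at most $s_j/2$.

Given $\mathcal A_j$, the bound for MOSS shows that the returned arm falls short of the best of the $k$ arms by at most $49s_j/\sqrt M$ in expectation. By Markov's inequality, the shortfall exceeds $s_j/2$ with probability at most $98/\sqrt M$. This proves the first claim. The second holds because $x$ is among the $k$ arms.

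(ii) For a cell $b$ of level $i$, write $y_bs_i$ for the gap of its center, and put $G_i=\sum_{b\in\mathcal A_i}(y_b+1)$. Throughout $b$ we have $\Delta+s_i\le(y_b+2)s_i$. Summing over all cells of level $i$ gives

$$\sum_b(y_b+2)^{-d-1}\le N_i.\tag{11}$$

Let $i<j$. The center of $b$ has mean at most $u+(z-y_b)s_i$. If $b$ is tested, it therefore passes with probability at most

$$\exp\big(-\max\{0,y_b-z-2\}^2\big)\lesssim\Big(\frac z{y_b+2}\Big)^{d+2}.$$

To see the last inequality, note that $y_b+2\le8z$ when $y_b\le2(z+2)$. Otherwise the left side is at most $e^{-y_b^2/4}$.

Each child of $b$ contributes at most $2(y_b+1)$ to $G_{i+1}$. By (11), $\mathbb EG_{i+1}\lesssim z^{d+2}N_i\le2z^{d+2}N_{i+1}$. Since $G_0\le2$, we obtain

$$\mathbb EG_i\lesssim z^{d+2}N_i\quad\text{for all }i\le j.$$

Level $i<j$ costs at most $M(j-i)G_i/s_i$. Soundness gives $\Delta(x)\le zs_j$, so the conditional expected cost of step 3 is at most

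$$\frac{Mk}{s_j^2}(z+1)s_j+\frac{49\sqrt M\,k}{s_j}\lesssim\frac{z(1+G_j)}{s_j}.$$

Taking expectations and summing gives $\lesssim z^{d+3}W_j$. □

## B PROOF OF LEMMA 2

The initial pair is sound. Stage $j$ creates an unsound pair only if $y>\mu(x')+s_j$. By Hoeffding's inequality, the probability that this ever happens is at most

$$\sum_je^{-2m_js_j^2}\le e^{-2M}\sum_je^{-2|\ln(\eta s_j)|}\le3e^{-2M}<0.1.$$

Let $z_j=\max\{1,e_j/s_j\}$, so that $z_0=1$. Since $u$ never decreases, $z_{j+1}\le2z_j$.

Condition on a history in $V_j$. By Lemma 1(i) and Hoeffding's inequality, both $\Delta(x')\le s_j$ and $y\ge\mu(x')-s_j$ hold, except with probability at most $101/\sqrt M\le2^{-d-5}$. When both hold, $e_{j+1}\le3s_j$ and so $z_{j+1}\le6$. Thus $\zeta_j=\mathbb E[z_j^{d+4}\mathbb 1[V_j]]$ satisfies

$$\zeta_{j+1}\le6^{d+4}+\zeta_j/2.$$

It follows that $\zeta_j\le2\cdot6^{d+4}$ for all $j$. In particular, $\mathbb E[e_{J+1}\mathbb 1[V_{J+1}]]\lesssim\varepsilon$.

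On $V_j$ we have $\Delta+e_j\le z_j(\Delta+s_j)$. By Lemma 1(ii), the search in stage $j$ contributes $\lesssim z_j^{d+4}W_j$ to $\Xi$ in conditional expectation. By Lemma 1(i) and $\Delta(x)\le e_j$, the $m_j$ further pulls contribute at most $3z_jm_js_j$. Therefore

$$\mathbb E\,\Xi\lesssim\sum_{j\le J}(W_j+m_js_j).$$

By (5), $\sum_{j\le J}W_j\le16K(\varepsilon)/\varepsilon$. Moreover,

$$\sum_{j\le J}m_js_j\lesssim\sum_{j\le J}\frac{1+\ln(\eta\varepsilon)+J-j}{2^{J-j}\varepsilon}\lesssim\frac{1+\ln(\eta\varepsilon)}\varepsilon.$$

Since $K(\varepsilon)\ge2^{-d}$, the lemma follows. □
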